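\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hi}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}

\title{A short convergence proof for the forward-backward-forward method for bilevel equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weak convergence theorem of Mittal, Gautam and Vetrivel for the forward-backward-forward (FBF) algorithm. One inequality handles both levels of the bilevel problem. Two hypotheses of the original statement are incompatible, so we prove a stronger statement whose hypotheses can be met. The same inequality treats the FBF dynamical system and, in finite dimension, step sizes that tend to zero. A saddle point example is included.
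\end{abstract}

\section{Introduction}

Let $K$ be a non-empty closed convex set in a real Hilbert space $\hi$, and let $B:\hi\to\hi$ be monotone and $L$-Lipschitz. The equilibria of the bifunction $f(x,y)=\langle Bx,y-x\rangle$ form the set
$$S_f=\{x\in K: f(x,y)\ge0,~\forall y\in K\}.$$
Given a second bifunction $g:K\times K\to\R$, the bilevel equilibrium problem (BEP) asks for a point of
$$S=\{x\in S_f: g(x,y)\ge0,~\forall y\in S_f\}.$$

The problem goes back to Chadli et al.~\cite{CCR}. Proximal methods for it were developed by Moudafi \cite{Mou}, Chbani and Riahi \cite{CR}, and Balhag et al.~\cite{BMT}. Mittal, Gautam and Vetrivel \cite{MGV} studied the following penalized form of Tseng's method \cite{Tseng}, in which $\la_n,\be_n>0$ and $J^g_\la$ is the resolvent of $g$:
\begin{equation}\label{alg}
y_n=J^g_{\la_n}(x_n-\la_n\be_nBx_n),\qquad x_{n+1}=y_n+\la_n\be_n(Bx_n-By_n),\qquad n\ge1.
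\end{equation}
With the notation and standing assumptions of Section~\ref{sec:pre}, their main result reads as follows.

\begin{theoremA}[{\cite[Section 3]{MGV}}]
Suppose that
\begin{enumerate}
\item[$(a)$] $\displaystyle\sum_n\la_n\be_n\Big[\mathcal F_B\Big(v,\frac{2p}{\be_n}\Big)-\sigma_{S_f}\Big(\frac{2p}{\be_n}\Big)\Big]<\infty$ for all $v\in S_f$ and $p\in N_{S_f}(v)$;
\item[$(b)$] $0<\limsup_n\la_n\be_n<1/L$;
\item[$(c)$] $\liminf_n\la_n>0$ and $\be_n\to\infty$.
\end{enumerate}
Then $\{x_n\}$ and $\{y_n\}$ converge weakly to a point of $S$.
\end{theoremA}

Condition $(c)$ gives $\la_n\be_n\to\infty$, which $(b)$ forbids. Read literally, Theorem~A is therefore vacuously true. Our proof makes no use of this contradiction. We obtain the same conclusion after deleting the hypothesis $\be_n\to\infty$ and weakening $(b)$ (Theorem~\ref{thm:main}). In finite dimension we also replace all of $(c)$ by $\sum_n\la_n^2=\infty$, which is compatible with both $(b)$ and $\be_n\to\infty$ (Theorem~\ref{thm:fin}).

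The argument in \cite{MGV}, like that in \cite{BMT}, passes to the limit once for each level. It first divides by $\be_n$ and bounds $g$ by subgradients to place a cluster point in $S_f$. It then uses a separate summability estimate for $f$ to treat the upper level. We pass to the limit only once, in the functions $z\mapsto g(v,z)+\langle p,z-v\rangle$ with $p\in N_{S_f}(v)$. Since $p$ can be scaled freely, these functions detect both levels.

Testing against all such pairs $(v,p)$ is an idea from the ergodic convergence theory of penalty methods, due to Attouch and Czarnecki \cite{AC} and Attouch et al.~\cite{ACP}. The closest work is that of Bo\c{t} and Csetnek \cite{BC}, who treat a Tseng-type penalty scheme with constraint set $B^{-1}(0)$ and $\{\la_n\}\in\ell^2\setminus\ell^1$. They sum the test inequalities and use the maximal monotonicity of an operator sum to identify the limit of averages. Here the inequality is applied at single iterates, and a projection takes the place of maximality. For other algorithms, Bo\c{t} et al.\ recently proved convergence of the iterates when the upper level is a minimization problem \cite{BCH}, and of averages when it is a monotone variational inequality \cite{BCCH}.

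Section~\ref{sec:pre} fixes the setting and proves two elementary lemmas. Section~\ref{sec:dis} contains the proof of Theorem~A. Section~\ref{sec:cts} carries it over to continuous time, and Section~\ref{sec:app} gives examples.

\section{Preliminaries}\label{sec:pre}

We write $N_C$, $\sigma_C$ and $\delta_C$ for the normal cone, support function and indicator function of a closed convex set $C$. The function $g_u$ is $g(u,\cdot)$, extended by $+\infty$ outside $K$. The set $S_f$ is closed and convex, because
\begin{equation}\label{minty}
S_f=\{x\in K:\langle By,y-x\rangle\ge0,~\forall y\in K\}.
\end{equation}
Here ``$\subset$'' follows from monotonicity. For ``$\supset$'', replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$.

The following assumptions, all made in \cite{MGV}, are in force throughout.
\begin{itemize}
\item For all $x,y\in K$, we have $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$, and $g(x,\cdot)$ is convex and lower semicontinuous.
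\item $\limsup_{t\downarrow0}g(x+t(w-x),y)\le g(x,y)$ for all $x,y,w\in K$.
\item $S\ne\emptyset$, and $\partial(g_u+\delta_{S_f})(u)=\partial g_u(u)+N_{S_f}(u)$ for all $u\in S$.
\end{itemize}
We do not need their further assumption that $\partial g_y(y)\neq\emptyset$ for every $y\in K$.

For $\la>0$ and $w\in\hi$, the resolvent $J^g_\la w$ is the point $y\in K$ such that
\begin{equation}\label{res}
\la g(y,v)+\langle y-w,v-y\rangle\ge0,\quad\forall v\in K.
\end{equation}
This point exists and is unique, and $J^g_\la$ is nonexpansive \cite{BO,CH}. The Fitzpatrick transform in $(a)$ is $\mathcal F_B(v,q)=\sup_{y\in K}\{\langle q,y\rangle+f(y,v)\}$.

Let $\cN=\{(v,p):v\in S_f,~p\in N_{S_f}(v)\}$. For $(v,p)\in\cN$, $z\in K$ and $\be>0$, put
$$h_{v,p}(z)=g(v,z)+\langle p,z-v\rangle,\qquad e_{v,p}(\be)=\sup_{y\in K}\langle p-\be By,y-v\rangle\in[0,\infty].$$
Each $h_{v,p}$ is convex and lower semicontinuous, hence weakly lower semicontinuous on $K$. Since $\sigma_{S_f}(p)=\langle p,v\rangle$, we have $e_{v,p}(\be)=\be[\mathcal F_B(v,p/\be)-\sigma_{S_f}(p/\be)]$. As $N_{S_f}(v)$ is a cone, condition $(a)$ says exactly that
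\begin{equation}\label{hyp}
\sum_n\la_n\,e_{v,p}(\be_n)<\infty,\quad\forall(v,p)\in\cN.
\end{equation}

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[\rm(i)] If $u\in S$, there is $p\in N_{S_f}(u)$ such that $h_{u,p}\ge0$ on $K$.
\item[\rm(ii)] If $z\in K$ and $h_{v,p}(z)\le0$ for all $(v,p)\in\cN$, then $z\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The point $u$ minimizes $g_u+\delta_{S_f}$, so $-p\in\partial g_u(u)$ for some $p\in N_{S_f}(u)$. This is the claim.

(ii) Let $v$ be the projection of $z$ onto $S_f$. For every $t>0$ we may take $p=t(z-v)$, which gives $g(v,z)+t\|z-v\|^2\le0$. Hence $z=v\in S_f$. We finish with Minty's segment argument. For $w\in S_f$ and $0<t<1$, put $v_t=z+t(w-z)\in S_f$. Then $g(v_t,z)=h_{v_t,0}(z)\le0$, so
$$0=g(v_t,v_t)\le(1-t)g(v_t,z)+t\,g(v_t,w)\le t\,g(v_t,w).$$
Dividing by $t$ and letting $t\downarrow0$ gives $g(z,w)\ge0$.
\end{proof}

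\begin{lemma}[Opial \cite{Opial}]\label{lem:opial}
If $\|x_n-u\|$ converges for every $u\in S$, and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$. The same holds for a curve $x(t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
As $x_n$ is eventually bounded, it suffices to show that any two cluster points $z,z'$ agree. The difference $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, hence so does $\langle x_n,z-z'\rangle$. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The proof for curves is identical.
\end{proof}

\section{Convergence of the FBF method in discrete time}\label{sec:dis}

We begin with an estimate for one step of \eqref{alg}.

\begin{proposition}\label{prop}
Let $x\in\hi$ and $\la,\be>0$. Put $y=J^g_\la(x-\la\be Bx)$ and $x^+=y+\la\be(Bx-By)$. Then
\begin{equation}\label{key}
\la h_{v,p}(y)\le\langle x-x^+,y-v\rangle+\la e_{v,p}(\be),\quad\forall(v,p)\in\cN.
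\end{equation}
In particular, if $\|x^+-y\|\le\theta\|x-y\|$ and $(u,p)$ is as in Lemma~\ref{lem:test}{\rm(i)}, then
\begin{equation}\label{fejer}
\|x^+-u\|^2+(1-\theta^2)\|x-y\|^2\le\|x-u\|^2+2\la e_{u,p}(\be).
\end{equation}
\end{proposition}

\begin{proof}
Since $y+\la\be Bx=x^++\la\be By$, the monotonicity of $g$ and \eqref{res} give
$$\la g(v,y)\le-\la g(y,v)\le\langle x-x^+-\la\be By,y-v\rangle.$$
Adding $\la\langle p,y-v\rangle$ yields \eqref{key}. Inequality \eqref{fejer} follows from \eqref{key}, from $h_{u,p}(y)\ge0$, and from the identity
\[2\langle x-x^+,y-u\rangle=\|x-u\|^2-\|x^+-u\|^2+\|x^+-y\|^2-\|x-y\|^2.\qedhere\]
\end{proof}

Of condition $(b)$ we retain only the following consequence, which is Tseng's step size test \cite{Tseng}: for some $\theta\in(0,1)$,
\begin{equation}\label{step}
\la_n\be_n\|Bx_n-By_n\|\le\theta\|x_n-y_n\|\quad\text{for all large }n.
\end{equation}
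We write $[r]_+=\max\{r,0\}$.

\begin{corollary}\label{cor}
Let $\{x_n\}$ and $\{y_n\}$ satisfy \eqref{alg}, and assume $(a)$ and \eqref{step}. Then
\begin{enumerate}
\item[\rm(i)] $\|x_n-u\|$ converges for every $u\in S$, and $\sum_n\|x_n-y_n\|^2<\infty$;
\item[\rm(ii)] $\sum_n\la_n^2\,[h_{v,p}(y_n)]_+^2<\infty$ for every $(v,p)\in\cN$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $(u,p)$ as in Lemma~\ref{lem:test}(i). By \eqref{hyp} and \eqref{fejer}, the non-negative quantity $\|x_n-u\|^2+2\sum_{k\ge n}\la_ke_{u,p}(\be_k)$ is finite, and for large $n$ it drops by at least $(1-\theta^2)\|x_n-y_n\|^2$ at step $n$. This gives (i). Consequently $\{y_n\}$ is bounded, and $\|x_n-x_{n+1}\|$, being eventually at most $2\|x_n-y_n\|$, is square summable. Both terms on the right of \eqref{key} are thus square summable along the iteration, which gives (ii).
\end{proof}

\begin{theorem}\label{thm:main}
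Let $\{x_n\}$ and $\{y_n\}$ satisfy \eqref{alg}. Assume $(a)$, \eqref{step} and $\liminf_n\la_n>0$. Then both sequences converge weakly to the same point of $S$. In particular, Theorem~A holds.
\end{theorem}

\begin{proof}
Suppose $x_{n_k}\rightharpoonup z$. By Corollary~\ref{cor}(i), $y_{n_k}\rightharpoonup z$, so $z\in K$. By Corollary~\ref{cor}(ii), $[h_{v,p}(y_n)]_+\to0$, so weak lower semicontinuity gives $h_{v,p}(z)\le0$ for all $(v,p)\in\cN$. Hence $z\in S$ by Lemma~\ref{lem:test}(ii). Lemma~\ref{lem:opial} and $x_n-y_n\to0$ finish the proof.
\end{proof}

The proof of Theorem~A is now complete, and the rest of the paper is not needed for it.

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:main} applies to problems with $S_f\ne K$ and $\be_n\to\infty$; see Example~\ref{ex:half}. However, if one insists on $(b)$ in place of \eqref{step}, then $(a)$ and $\liminf_n\la_n>0$ force $S_f=K$. Indeed, in that case $\bar\be=\sup_n\be_n<\infty$ and $e_{v,p}(\be_n)\to0$. Take $z\in K$, its projection $v$ onto $S_f$, and $p=t(z-v)$. We get $t\|z-v\|^2\le\bar\be\|Bz\|\|z-v\|$ for all $t>0$, so $z=v$. Under $(a)$ and $(b)$, a non-trivial lower level therefore requires $\liminf_n\la_n=0$.
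\end{remark}

In finite dimension, Corollary~\ref{cor} covers such step sizes too, under the condition that Br\'ezis and Lions \cite{BL} found for the proximal point method.

\begin{theorem}\label{thm:fin}
Let $\dim\hi<\infty$, and let $\{x_n\}$ and $\{y_n\}$ satisfy \eqref{alg}. Assume $(a)$, \eqref{step} and $\sum_n\la_n^2=\infty$. Then both sequences converge to the same point of $S$.
\end{theorem}

\begin{proof}
The set $Z\subset K$ of cluster points of $\{y_n\}$ is non-empty and compact. By Corollary~\ref{cor}(i), it suffices to show that $Z$ meets $S$. Suppose not. By Lemma~\ref{lem:test}(ii), the relatively open sets $\{z\in K:h_{v,p}(z)>\delta\}$, with $(v,p)\in\cN$ and $\delta>0$, cover $Z$. Finitely many of them cover $Z$, and their union contains $y_n$ for all large $n$. So there are $(v_1,p_1),\dots,(v_m,p_m)\in\cN$ and $\delta>0$ such that $\sum_{i=1}^m[h_{v_i,p_i}(y_n)]_+^2\ge\delta^2$ for all large $n$. Multiplying by $\la_n^2$ and summing contradicts Corollary~\ref{cor}(ii).
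\end{proof}

The classical rotation example shows that $\sum_n\la_n^2=\infty$ cannot be weakened. Take $K=\R^2$, $B=0$ and $g(x,y)=\langle Rx,y-x\rangle$, where $R$ is the rotation by $\pi/2$. Then $(a)$ and \eqref{step} hold, $S=\{0\}$, and $\|x_{n+1}\|^2=\|x_n\|^2/(1+\la_n^2)$. We do not know whether Theorem~\ref{thm:fin} holds, with weak convergence, in infinite dimension.

\section{Convergence of the FBF method in continuous time}\label{sec:cts}

Let $\la,\be:[0,\infty)\to(0,\infty)$ be measurable. The dynamical system of \cite[Section 4]{MGV} is
\begin{equation}\label{ds}
\begin{cases}
y(t)=J^g_{\la(t)}\big(x(t)-\la(t)\be(t)Bx(t)\big),\\
\dot x(t)=y(t)-x(t)+\la(t)\be(t)\big(Bx(t)-By(t)\big),
\end{cases}
\end{equation}
where $x$ is locally absolutely continuous and the second equation holds almost everywhere. The analysis there follows Banert and Bo\c{t} \cite{BB} and estimates the derivative of $y$. We avoid this by observing that $x+\dot x$ is the point $x^+$ of Proposition~\ref{prop}.

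\begin{theorem}\label{thm:cts}
Let $x$ and $y$ satisfy \eqref{ds}. Assume that $\limsup_tL\la(t)\be(t)<1$, that $\liminf_t\la(t)>0$, and that
$$\int_0^\infty\la(t)\,e_{v,p}(\be(t))\,dt<\infty,\quad\forall(v,p)\in\cN.$$
Then $x(t)$ converges weakly to a point of $S$. If in addition $\la$ is bounded and $\be$ is uniformly continuous, then $\|x(t)-y(t)\|\to0$, so $y(t)$ has the same weak limit.
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1)$ and $T$ such that $L\la\be\le\theta$ on $[T,\infty)$. Almost everywhere on this interval, $(1-\theta)\|x-y\|\le\|\dot x\|\le2\|x-y\|$. For $(u,p)$ as in Lemma~\ref{lem:test}(i), inequality \eqref{fejer} then gives
$$\frac{d}{dt}\|x-u\|^2\le\|x+\dot x-u\|^2-\|x-u\|^2\le-\frac{1-\theta^2}{4}\|\dot x\|^2+2\la e_{u,p}(\be).$$
As in Corollary~\ref{cor}, it follows that $\|x(t)-u\|$ converges and $\int_T^\infty\|\dot x\|^2\,dt<\infty$.

Let $t_k\to\infty$ and fix any $(v,p)\in\cN$. The function $\|\dot x\|^2+\la e_{v,p}(\be)$ is integrable on $[T,\infty)$. It therefore tends to $0$ along some points $s_k\in[t_k,t_k+1]$ at which \eqref{ds} holds. By the Cauchy--Schwarz inequality and $(1-\theta)\|x-y\|\le\|\dot x\|$,
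\begin{equation}\label{near}
x(s_k)-x(t_k)\to0,\qquad y(s_k)-x(s_k)\to0.
\end{equation}
If $x(t_k)\rightharpoonup z$, then $y(s_k)\rightharpoonup z\in K$, and \eqref{key} at the times $s_k$ gives $h_{v,p}(z)\le0$. Lemmas~\ref{lem:test}(ii) and~\ref{lem:opial} prove the first assertion.

For the second, abbreviate $t=t_k$, $s=s_k$ and $\rho=\la(t)/\la(s)$. Multiplying \eqref{res} at time $s$ by $\rho$ shows that
$$y(s)=J^g_{\la(t)}\big(y(s)+\rho(x(s)-y(s))-\la(t)\be(s)Bx(s)\big).$$
Since $J^g_{\la(t)}$ is nonexpansive, for large $k$ we have
\begin{align*}
\|y(t)-y(s)\|\le{}&\|x(t)-y(s)\|+\rho\|x(s)-y(s)\|\\
&+\theta\|x(t)-x(s)\|+\la(t)|\be(t)-\be(s)|\,\|Bx(s)\|.
\end{align*}
We may also arrange that $s_k-t_k\to0$. Indeed, if $I_k\to0$ is the integral of $\|\dot x\|^2+\la e_{v,p}(\be)$ over $[t_k,\infty)$, its mean over $[t_k,t_k+\sqrt{I_k}+1/k]$ is at most $\sqrt{I_k}$, so $s_k$ can be chosen in that interval. As $\rho$, $\la(t)$ and $Bx(s)$ stay bounded, all four terms then tend to $0$. With \eqref{near}, this gives $y(t_k)-x(t_k)\to0$ for every sequence $t_k\to\infty$.
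\end{proof}

Theorem~\ref{thm:cts} contains the convergence theorem of \cite[Section 4.2]{MGV}. There $\la$ is bounded, and $\be$ is locally absolutely continuous with $\dot\be\in L^2$, hence uniformly continuous. The hypothesis $\be(t)\to\infty$, which causes the same incompatibility as in Theorem~A, has been dropped, and so has all regularity of $\la$ beyond measurability. The limitation in Remark~\ref{rem:scope} applies here as well, unless $B$ is constant, in which case one may take $L=0$.

\section{Application to linear and saddle point constraints}\label{sec:app}

Let $g(x,y)=\langle Gx,y-x\rangle$, where $G:\hi\to\hi$ is monotone and continuous and $S\ne\emptyset$. For instance, $Gx=x-a$ selects the point of $S_f$ nearest to a given $a\in\hi$. The standing assumptions hold, since both sides of the sum rule equal $Gu+N_{S_f}(u)$.

\begin{example}\label{ex:half}
In any Hilbert space, take $b\ne0$, $K=\{x:\langle b,x\rangle\ge0\}$ and $B\equiv b$. Then $S_f=b^\perp\ne K$, and \eqref{step} holds for all parameters. Every normal vector has the form $p=rb$ with $r\in\R$, and
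$$e_{v,p}(\be)=\sup_{y\in K}(r-\be)\langle b,y\rangle$$
vanishes for $\be\ge r$ but is infinite for $\be<r$. To make every term of \eqref{hyp} finite, replace $K$ by the slab $\{x:0\le\langle b,x\rangle\le1\}$. This leaves $S_f$ unchanged and gives $e_{v,p}(\be)=[r-\be]_+$. On the slab, Theorem~\ref{thm:main} applies with $\la_n=1$ and $\be_n=n$, and Theorem~\ref{thm:cts} applies with $L=0$, $\la(t)=1$ and $\be(t)=1+t$.
\end{example}

\begin{example}
We modify the example of \cite[Section 5]{MGV} so that the saddle point is not unique. Let $\Gamma(s,t)=st+s$ on $K=[0,1]^2$. The associated operator $B(s,t)=(t+1,-s)$ is monotone and $1$-Lipschitz, but not cocoercive. For $y=(s,t)\in K$ and $v=(0,\tau)\in K$,
$$\langle By,y-v\rangle=(1+\tau)s\ge s.$$
Together with \eqref{minty}, this shows that the saddle point set is $S_f=\{0\}\times[0,1]$. For $(v,p)\in\cN$ we have $\langle p,y-v\rangle\le\langle p,y-(0,t)\rangle\le\|p\|s$, so $e_{v,p}(\be)\le[\|p\|-\be]_+$. Thus $(a)$ holds whenever $\be_n\to\infty$. The choice $\be_n=\sqrt n$, $\la_n=1/(2\sqrt n)$ satisfies $(a)$, $(b)$ and $\sum_n\la_n^2=\infty$. By Theorem~\ref{thm:fin}, the iterates converge to a saddle point that solves the upper-level problem.
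\end{example}

\end{document}
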